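# Sharp size of screened sets in high-dimensional quantile regression with many nuisance candidates

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the nonlinear part of a partially linear quantile model is uncertain, one can screen the linear predictors once for each of $K$ candidate functions and keep the union of the lists. We determine the worst-case size of the population union at threshold $v$, up to constants. The candidates are bounded functions of bounded variation on $[0,1]^d$, normalized linear combinations of the predictors have $m\ge2$ bounded moments, and the relevant densities are bounded. There are three findings. Firstly, the classical size $O(v^{-2})$ holds uniformly in $K$ if and only if $m>2d$. For unrestricted $K$, the worst case is $v^{-2}\log^2(1/v)$ at $m=2d$ and $v^{-(2d+m-2)/(m-1)}$ for $m<2d$. Secondly, Lipschitz candidates lower the latter order only to $v^{-1-2d/m}$, which is attained by additive splines with one knot. Both lower bounds carry over to inverse probability weighted screening with known response probabilities. Thirdly, for bounded variation and $m<2d$, no sure screening rule based on the population marginal slopes has a smaller worst-case order than the union.

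*Key words and phrases:* Feature screening, Lower bound, Misspecification, Quantile regression, Rademacher–Menshov inequality.

## 1. Introduction

Marginal screening is a standard first step in high-dimensional regression (Fan and Lv (2008)). A useful screening theorem has two parts: the selected set contains the active variables, and it is small. For generalized linear models, Fan and Song (2010) bounded the size at threshold $v$ by a multiple of $\lambda_{\max}v^{-2}$, where $\lambda_{\max}$ is the largest eigenvalue of the predictor covariance. He, Wang and Hong (2013) obtained a bound of this type for marginal quantile utilities. Barut, Fan and Verhasselt (2016) and Ma, Li and Tsai (2017) developed screening that adjusts for other covariates.

Xiong, Deng, Zhang and Wang (in press), hereafter XDZW, considered the case where the form of the adjustment is itself uncertain. Their model for the $\tau$-th conditional quantile of an outcome subject to nonresponse is

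$$Q_\tau(y|\boldsymbol x)=q_\tau(\boldsymbol u)+\boldsymbol\beta_\tau^\top\boldsymbol z,\qquad \boldsymbol x=(\boldsymbol u^\top,\boldsymbol z^\top)^\top,\tag{1.1}$$

with $\boldsymbol u\in\mathbb R^d$ and $\boldsymbol z\in\mathbb R^p$. They screen $\boldsymbol z$ once for each of $K$ candidates for $q_\tau$. Their Theorem 1(ii) states that the union of the $K$ lists contains the active set with probability tending to one, provided that one candidate is consistent and the active variables have large utilities under it. The number $K$ may grow exponentially with a power of the sample size.

That theorem does not bound the size of the union, and we know of no earlier bound beyond $K$ times the classical one. This is uninformative for large $K$. On the other hand, all candidates are functions of the same few variables, so their lists might be expected to overlap heavily. This paper determines how much size control can be added, with the following contributions.

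(i) For bounded candidates of bounded variation, we find the exact worst-case order of the population union as a function of $v$ and $K$. It has the order of a single list precisely when the design has more than $2d$ moments.

(ii) Below this threshold, we also find the exact order for Lipschitz candidates. In both classes, the examples apply to the sample procedure of XDZW with known response probabilities.

(iii) Below the threshold, we construct identified models with bounded variation candidates that have the same marginal slopes and disjoint active sets. The union therefore cannot be pruned by inspecting these slopes.

The proofs draw on the theory of orthogonal series. For $d=1$, the squared logarithm at $m=2$ is that of the Rademacher–Menshov theorem (Kashin and Saakyan (1989)), and its disappearance for $m>2$ is also classical (Móricz (1976)). Our upper bound adapts the dyadic chaining behind these results, and our critical example extends the Hilbert matrix example to $d$ dimensions. At $m=2$, our exponent corresponds to that of half-space discrepancy (Matoušek (1995)). Nearly orthogonal ridge functions were used for lower bounds by Siegel and Xu (2024). For $2<m<2d$ we select the ridge directions by the theorem of Bourgain (1989).

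Section 2 gives the size bounds, Section 3 treats pruning, and Section 4 concludes. Lemmas and complete proofs are in the supplementary materials at the end.

## 2. Methodology and main results

Fix $0<\tau<1$, and let $q_1,\dots,q_K$ be nonrandom functions of $\boldsymbol u$. They represent the limits of the candidate procedures. Let $\xi_k$ be the $\tau$-th quantile of $y-q_k(\boldsymbol u)$, and put $e_k=y-q_k(\boldsymbol u)-\xi_k$. With $\rho_\tau(t)=t\{\tau-I(t\le0)\}$, let $\beta_{jk}$ be any minimizer of

$$L_{jk}(b)=E\{\rho_\tau(e_k-bz_j)-\rho_\tau(e_k)\}.$$

The marginal utility and the union of the screened sets are

$$U_{jk}=E|\beta_{jk}z_j|,\qquad \mathcal S(v)=\bigcup_{k=1}^K\{j:U_{jk}\ge v\}.\tag{2.1}$$

XDZW do not center the residual, and the population version of their utility is $E|\beta z_j-\xi_k|$, with $\beta$ the uncentered slope. For centered predictors this is at least $|\xi_k|$, so a single candidate with $|\xi_k|\ge v$ would retain everything. Centering removes this trivial effect. The two utilities agree when $\xi_k=0$, which holds in all our examples.

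### 2.1 Size of the union

Write $\|\cdot\|_m$ for the $L_m$ norm and $\|\cdot\|$ for the Euclidean norm. Fix real numbers $m\ge2$ and $A\ge1$. We use the following conditions.

**(C.1)** For each $j$, $Ez_j=0$, $Ez_j^2=1$ and $E|z_j|\ge1/A$. Moreover, $\|\boldsymbol a^\top\boldsymbol z\|_m\le A\|\boldsymbol a\|$ for all $\boldsymbol a\in\mathbb R^p$.

**(C.2)** The vector $\boldsymbol u$ lies in $[0,1]^d$ and has density at most $A$. Each $q_k$ satisfies $|q_k|\le A$ and has total variation at most $A$ on $(0,1)^d$.

**(C.3)** The conditional density of $y$ given $\boldsymbol x$ is at most $A$. For all $j,k$, the conditional density of $e_k$ given $z_j$ is at least $1/A$ on $[-1/A,1/A]$.

For $m=2$, the last part of (C.1) is the usual bound on $\lambda_{\max}$. Total variation in (C.2) means the total mass of the distributional gradient. The condition allows linear models, splines, Lipschitz functions, change-plane models and trees of bounded size, and it imposes no relation between candidates. Condition (C.3) is of the kind commonly used to relate quantile slopes to scores.

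Throughout, $c$, $C$ and $v_0$ are positive constants depending only on $(d,m,\tau,A)$. The examples require $A\ge A_0$, where $A_0$ depends only on $(d,m,\tau)$. Define

$$
\mathcal N(v,K)=
\begin{cases}
\min\left\{v^{-2}K^{\frac{2d-m}{2d+m-2}},\ v^{-\frac{2d+m-2}{m-1}}\right\},&2\le m<2d,\\[4pt]
v^{-2}\log^2\left(e\min\{K,v^{-2}\}\right),&m=2d,\\[4pt]
v^{-2},&m>2d.
\end{cases}\tag{2.2}
$$

**Theorem 1.** (i) *Under conditions* (C.1)–(C.3), $|\mathcal S(v)|\le C\mathcal N(v,K)$ *for all $p$, $K$ and $0<v\le1$.*

(ii) *Let $A\ge A_0$, $K\ge2$ and $0<v\le v_0$. There are a model* (1.1) *and $K$ candidates satisfying* (C.1)–(C.3) *such that*

$$p\ge c\,\mathcal N(v,K),\qquad \mathcal S(v)=\{1,\dots,p\}.$$

*In this model $y$ is independent of $\boldsymbol x$, $\mathrm{Cov}(\boldsymbol z)=\boldsymbol I$ and $\mathrm{Cov}(\boldsymbol z|\boldsymbol u)\succeq\frac34\boldsymbol I$. One candidate equals $q_\tau$, and the others are centered indicators of half-spaces.*

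Theorem 1 has two consequences. When $m>2d$, arbitrarily many candidates cost only a constant factor over the classical bound. This supports the use of very large candidate sets for light-tailed designs. When only $\lambda_{\max}$ is bounded and $d\ge2$, the union can contain of order $v^{-2d}$ false positives, although each list has $O(v^{-2})$ members. About $v^{-2d}$ candidates suffice for this, and the predictors can be exactly uncorrelated.

**Remark 1.** Some restriction on the candidates is necessary. If the variation bound is dropped from (C.2), the trivial order $Kv^{-2}$ is attained for every $m$, even when $d=1$ (Part B.2).

**Remark 2.** If $E(\boldsymbol z\boldsymbol z^\top|\boldsymbol u)\preceq A\boldsymbol I$ almost surely, then (C.1), (C.3) and $|q_k|\le A$ already give $|\mathcal S(v)|\le Cv^{-2}$ for $v\le1$ (Part A). The inflation is therefore caused by dependence between $\boldsymbol z$ and $\boldsymbol u$.

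### 2.2 Smooth candidates

The candidates in Theorem 1(ii) are discontinuous, whereas the numerical work of XDZW uses linear models and additive splines. Continuity improves the exponent, but polynomial inflation still occurs for every $m<2d$.

**Theorem 2.** *Let $2\le m<2d$, and put*

$$\mathcal N_{\rm Lip}(v,K)=\min\left\{v^{-2}K^{\frac{2d-m}{2d+m}},\ v^{-1-2d/m}\right\}.$$

(i) *If* (C.1)–(C.3) *hold and every $q_k$ is $A$-Lipschitz, then $|\mathcal S(v)|\le C\mathcal N_{\rm Lip}(v,K)$ for $0<v\le1$.*

(ii) *Let $A\ge A_0$, $K\ge2$ and $0<v\le v_0$. There is an example satisfying the conditions of* (i) *with $Q_\tau(y|\boldsymbol x)=0$, $\mathrm{Cov}(\boldsymbol z)=\boldsymbol I$, $p\ge c\,\mathcal N_{\rm Lip}(v,K)$ and $\mathcal S(v)=\{1,\dots,p\}$. One candidate is zero, and all candidates are linear combinations of $1,u_1,\dots,u_d$ and $(u_1-1/2)_+$.*

This example uses a feature particular to quantile regression. The predictors are inactive at level $\tau$, but they slightly perturb the conditional distribution elsewhere. A misspecified candidate evaluates that distribution at the wrong place and detects the perturbation.

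### 2.3 Screening with nonresponse

Let $(\boldsymbol x_i,y_i,r_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol x,y,r)$. Here $r$ is the response indicator, and $\pi(\boldsymbol x,y)=\Pr(r=1|\boldsymbol x,y)$. With known $\pi$ and fixed candidates, the utility of XDZW is

$$\hat U_{jk}=n^{-1}\sum_{i=1}^n|\hat\beta_{jk}z_{ij}-\hat\xi_k|,\qquad
\hat\beta_{jk}\in\arg\min_b\sum_{i=1}^n\frac{r_i}{\pi(\boldsymbol x_i,y_i)}\rho_\tau\{y_i-q_k(\boldsymbol u_i)-bz_{ij}\},$$

where $\hat\xi_k$ is the weighted sample quantile of the residuals. Let $\hat{\mathcal S}(v)=\{j:\max_k\hat U_{jk}\ge v\}$.

**Corollary 1.** *In the examples of Theorems 1*(ii) *and 2*(ii)*, for any known response mechanism with $\pi\ge1/A$,*

$$E|\hat{\mathcal S}(v)|\ge p\left(1-\frac{C}{nv^2}\right).$$

For instance, take $d=3$, $m=2$, $v=n^{-1/5}$ and $K=\lceil n^{6/5}\rceil$. Each population list has $O(n^{2/5})$ members. In the example of Theorem 1, the sample union has expected size at least $cn^{6/5}$ for large $n$, which exceeds the sample size.

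In the other direction, $\hat{\mathcal S}(v)\subset\mathcal S(v/2)$ whenever $\max_{j,k}|\hat U_{jk}-U_{jk}|\le v/2$. The upper bounds apply to the sample union on that event.

## 3. Limits of pruning

One might hope to shorten the union by comparing utilities across candidates. XDZW caution, after their Theorem 1, against choosing a candidate in this way. The next result proves that such a comparison cannot improve the worst-case order.

**Theorem 3.** *Let $2\le m<2d$, $A\ge A_0$, $K\ge2$ and $0<v\le v_0$. There are $K'\le K$ candidates and models $P_1,\dots,P_{K'}$ of the form* (1.1)*, all satisfying* (C.1)–(C.3) *with $p\ge c\,\mathcal N(v,K)$, that have the following properties.*

(i) *The models share the law of $\boldsymbol x$, with $\mathrm{Cov}(\boldsymbol z)=\boldsymbol I$ and $\mathrm{Cov}(\boldsymbol z|\boldsymbol u)\succeq\frac34\boldsymbol I$.*

(ii) *Under $P_k$, the candidate $q_k$ equals $q_\tau$, and every active variable $j$ has $U_{jk}\ge v$.*

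(iii) *The active sets of the models partition $\{1,\dots,p\}$.*

(iv) *The arrays $(\beta_{jk})$ and $(\xi_k)$ are the same under all the models.*

*Consequently, consider any possibly randomized rule that uses only these arrays, the candidates and the law of $\boldsymbol x$. If it retains the active set with probability at least $1/2$ under every model, then its expected size is at least $p/2$.*

Property (ii) is the population form of the signal condition in Theorem 1(ii) of XDZW. By (i), each model is identified, so a joint fit can distinguish them. The theorem says that the marginal slopes discard this information. Among rules based on those slopes, the plain union has the optimal worst-case order.

## 4. Conclusion

Under (C.1)–(C.3), screening against many nuisance candidates has the worst-case population size (2.2). The number of candidates is harmless when the design has more than $2d$ moments. With fewer than $2d$ moments, it causes polynomial inflation, even for simple splines.

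Two questions remain. For Lipschitz candidates at $m=2d$, we have the upper bound of Theorem 1 but have not determined the power of the logarithm. Also, Theorem 3 uses piecewise constant candidates, and we do not know whether pruning can improve the order in Theorem 2.

## References

Barut, E., Fan, J., Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association* **111**, 1266–1277.

Bourgain, J. (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Mathematica* **162**, 227–245.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

Fan, J., Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Annals of Statistics* **38**, 3567–3604.

He, X., Wang, L., Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Annals of Statistics* **41**, 342–369.

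Kashin, B. S., Saakyan, A. A. (1989). *Orthogonal series.* Providence: American Mathematical Society.

Ma, S., Li, R., Tsai, C. L. (2017). Variable screening via quantile partial correlation. *Journal of the American Statistical Association* **112**, 650–663.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete and Computational Geometry* **13**, 593–601.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **35**, 299–314.

Siegel, J. W., Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* **24**, 481–537.

Xiong, W., Deng, D., Zhang, W., Wang, D. (in press). Adaptive estimation for high-dimensional quantile regression with misspecification and nonresponse. *Statistica Sinica*, doi:10.5705/ss.202024.0351.

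## Supplementary materials

Put $\gamma=\max\{0,(2d-m)/(2d+m-2)\}$. Let $\Phi(t)=t^\gamma$ if $m\ne2d$, and $\Phi(t)=\log^2(et)$ if $m=2d$. Then

$$\mathcal N(v,K)=v^{-2}\Phi\left(\min\{K,v^{-2/(1-\gamma)}\}\right).$$

The same formula gives $\mathcal N_{\rm Lip}$ when $\gamma=(2d-m)/(2d+m)$. We use that value of $\gamma$ in the proofs of Theorem 2.

### Part A. Upper bounds

Define the score $\psi_{jk}=E\{z_jI(e_k\le0)\}$.

**Lemma 1.** *Under* (C.1) *and* (C.3)*, $L_{jk}'$ is $A$-Lipschitz and $L_{jk}'(0)=\psi_{jk}$. Hence $|\beta_{jk}|\ge|\psi_{jk}|/A$. Conversely, if $U_{jk}\ge v$ and $0<v\le1$, then $|\psi_{jk}|\ge v/(4A^3)$.*

*Proof.* Since $Ez_j=0$, we have $L_{jk}'(b)=E\{z_jI(e_k\le bz_j)\}$. Let $f(\cdot|z_j)\le A$ be the conditional density of $e_k$. Then

$$L_{jk}'(b)-\psi_{jk}=E\left\{z_j\int_0^{bz_j}f(t|z_j)\,dt\right\}.$$

This gives the Lipschitz bound, and the bound on $\beta_{jk}$ follows from $L_{jk}'(\beta_{jk})=0$.

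If $U_{jk}\ge v$, then $|\beta_{jk}|\ge v$. Taking $b=\beta_{jk}$ in the display gives

$$|\psi_{jk}|\ge A^{-1}E\{|z_j|\min(v|z_j|,A^{-1})\}\ge\frac{v}{2A^2}E\{|z_j|I(|z_j|\ge(2A)^{-1})\}\ge\frac{v}{4A^3}.\qquad\square$$

**Proof of Theorems 1(i) and 2(i).** Let $N=|\mathcal S(v)|\ge1$. Assign each $j\in\mathcal S(v)$ to one candidate $k$ with $U_{jk}\ge v$. Relabel the nonempty groups as $S_1,\dots,S_{K'}$, so that $K'\le\min\{K,N\}$. Put

$$g_k=|S_k|^{-1/2}\sum_{j\in S_k}\mathrm{sign}(\psi_{jk})z_j,\qquad\lambda_k=(|S_k|/N)^{1/2}.$$

Then $\sum_k\lambda_k^2=1$, and (C.1) gives $\|\sum_ka_kg_k\|_m\le A\|\boldsymbol a\|$.

Let $F(\cdot|\boldsymbol x)$ be the conditional distribution function of $y$, and put $h_k=q_k+\xi_k$. By Lemma 1,

$$\frac{v\sqrt N}{4A^3}\le E\sum_k\lambda_kg_kF(h_k(\boldsymbol u)|\boldsymbol x).\tag{A.1}$$

Every $\xi_k$ lies within $A$ of the $\tau$-th quantile of $y$. Hence all $h_k$ take values in one interval $T=[t_0,t_0+4A]$.

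Let $h_{k,l}$ be obtained by averaging $h_k$ over dyadic cubes of side $2^{-l}$. The $L_1$ Poincaré inequality bounds $\int_Q|h_k-h_{k,l}|$ on such a cube $Q$ by $C2^{-l}$ times the variation of $h_k$ in its interior. Summing over cubes and using (C.2),

$$E|h_k(\boldsymbol u)-h_{k,l}(\boldsymbol u)|\le C2^{-l}.\tag{A.2}$$

We telescope (A.1) through $h_{k,0},\dots,h_{k,J}$, with $J$ chosen below.

*Initial term.* Write $F(h_{k,0}|\boldsymbol x)=F(t_0|\boldsymbol x)+\int_TI(h_{k,0}>t)F'(t|\boldsymbol x)\,dt$. The $h_{k,0}$ are constants, so

$$E\Big|\sum_k\lambda_kg_kF(h_{k,0}|\boldsymbol x)\Big|\le E\Big|\sum_k\lambda_kg_k\Big|+A\int_TE\Big|\sum_k\lambda_kg_kI(h_{k,0}>t)\Big|\,dt\le C.\tag{A.3}$$

*Increments.* Fix $l\ge1$, and put $D_k(\boldsymbol u,t)=I(h_{k,l}(\boldsymbol u)>t)-I(h_{k,l-1}(\boldsymbol u)>t)$. The $l$-th increment is at most

$$A\int_TE\Big|\sum_k\lambda_kg_kD_k(\boldsymbol u,t)\Big|\,dt.$$

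On each of the $2^{ld}$ cubes $Q$ of side $2^{-l}$, the function $D_k(\cdot,t)$ has a constant value $D_k(Q,t)$. Write $p_Q=\Pr(\boldsymbol u\in Q)$. Hölder's inequality on each cube, followed by Cauchy–Schwarz over the cubes, gives

$$
\begin{aligned}
E\Big|\sum_k\lambda_kg_kD_k(\boldsymbol u,t)\Big|
&\le A\sum_Qp_Q^{1-1/m}\Big\{\sum_k\lambda_k^2D_k(Q,t)^2\Big\}^{1/2}\\
&\le A\Big(\sum_Qp_Q^{1-2/m}\Big)^{1/2}\Big\{\sum_k\lambda_k^2ED_k(\boldsymbol u,t)^2\Big\}^{1/2}.
\end{aligned}
$$

By concavity, $\sum_Qp_Q^{1-2/m}\le2^{2ld/m}$. By (A.2),

$$\int_TED_k(\boldsymbol u,t)^2\,dt=E|h_{k,l}-h_{k,l-1}|\le C2^{-l}.$$

Cauchy–Schwarz in $t$ now bounds the increment by $C2^{l(d/m-1/2)}$.

*Remainder.* By (C.3), Hölder's inequality, (A.2) and $|h_k-h_{k,J}|\le4A$, the remainder is at most

$$A\sum_k\lambda_k\|g_k\|_m\|h_k-h_{k,J}\|_{m/(m-1)}\le C\sqrt{K'}\,2^{-J(1-1/m)}.$$

Combining the three bounds,

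$$v\sqrt N\le C\Big\{\sum_{l=0}^J2^{l(d/m-1/2)}+\sqrt{K'}\,2^{-J(1-1/m)}\Big\}.\tag{A.4}$$

Take the smallest $J\ge0$ with $2^J\ge(K')^{m/(2d+m-2)}$. In each of the three cases of (2.2), the right side of (A.4) is at most $C\Phi(K')^{1/2}$.

For Lipschitz candidates, $|h_k-h_{k,J}|\le C2^{-J}$ pointwise, so the last term of (A.4) improves to $\sqrt{K'}2^{-J}$. The smallest $J\ge0$ with $2^J\ge(K')^{m/(2d+m)}$ then gives the same conclusion with the Lipschitz value of $\gamma$.

We have shown that $N\le Cv^{-2}\Phi(\min\{K,N\})$. If $m\ne2d$, this gives both $N\le Cv^{-2}K^\gamma$ and $N\le Cv^{-2/(1-\gamma)}$. If $m=2d$, then $\Phi(N)\le C\sqrt N$ gives $N\le Cv^{-4}$, and substituting this back completes the proof. $\square$

**Proof of Remark 2.** Use the decomposition in (A.3) with $h_k(\boldsymbol u)$ in place of $h_{k,0}$. Given $\boldsymbol u$, the indicators are constants, so each expectation on its right side is at most $\sqrt A$. Now apply (A.1). $\square$

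### Part B. Examples

#### B.1 Three tools

The first tool is Theorem 1 of Bourgain (1989).

**Lemma 2** (Bourgain). *Let $2<m<\infty$. Among any $n$ orthogonal functions $\phi_i$ on a probability space with $|\phi_i|\le1$, there is a subfamily $\Lambda$ of at least $n^{2/m}$ functions such that $\|\sum_{i\in\Lambda}a_i\phi_i\|_m\le C_m\|\boldsymbol a\|$ for all scalars $a_i$.*

For $m=2$ the same statement holds with the whole family.

The second tool turns a few variables with large scores into many variables with smaller scores. Let $g_1,\dots,g_K$ be centered variables, defined jointly with $(\boldsymbol u,y)$, such that

$$\Big\|\sum_ka_kg_k\Big\|_m\le\|\boldsymbol a\|/2.\tag{B.1}$$

For an integer $s\ge1$, index $p=Ks$ coordinates by pairs $(k,i)$, and call the pairs with a given $k$ block $k$. Put $\mu_{(k,i)}=g_k/\sqrt s$ and $\boldsymbol\Gamma=E\boldsymbol\mu\boldsymbol\mu^\top$. Let $\boldsymbol O$ be block diagonal and orthogonal, with the first column of each block equal to $s^{-1/2}(1,\dots,1)^\top$. Let $\boldsymbol\eta$ consist of independent random signs, independent of all previous variables. Define

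$$\boldsymbol z=\boldsymbol\mu+(\boldsymbol I-\boldsymbol\Gamma)^{1/2}\boldsymbol O\boldsymbol\eta.\tag{B.2}$$

**Lemma 3.** *The vector* (B.2) *has $\mathrm{Cov}(\boldsymbol z)=\boldsymbol I$, $\mathrm{Cov}(\boldsymbol z|\boldsymbol u)\succeq\frac34\boldsymbol I$ and $E|z_j|\ge1/2$. It satisfies* (C.1) *for $A\ge1+\sqrt m$. Every $j$ in block $k$ has $\psi_{jk}=s^{-1/2}E\{g_kI(e_k\le0)\}$.*

*Proof.* By (B.1) and Cauchy–Schwarz within blocks, $\|\boldsymbol a^\top\boldsymbol\mu\|_m\le\|\boldsymbol a\|/2$. Thus $\boldsymbol\Gamma\preceq\boldsymbol I/4$, and the covariance statements follow.

Khintchine's inequalities state that $\|\boldsymbol a^\top\boldsymbol\eta\|_m\le\sqrt m\|\boldsymbol a\|$ and $E|\boldsymbol a^\top\boldsymbol\eta|\ge\|\boldsymbol a\|/\sqrt3$. The first gives the moment bound in (C.1). The second, with Jensen's inequality given $\boldsymbol\eta$, gives $E|z_j|\ge E|z_j-\mu_j|\ge1/2$. The score formula follows from the independence of $\boldsymbol\eta$. $\square$

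The third tool controls sums of ridge functions. Write $\hat f(\zeta)=\int f(t)e^{-2\pi\mathrm i\zeta t}\,dt$.

**Lemma 4.** *Let $D\ge0$, and let $\Lambda\subset\mathbb Z^D$ be finite. Suppose that*

$$\Big\|\sum_{\nu\in\Lambda}c_\nu e^{2\pi\mathrm i\nu\cdot w}\Big\|_{L_m([0,1]^D)}\le B\|\boldsymbol c\|$$

*for all complex $\boldsymbol c$. Let $f$ be smooth with compact support, and let $\omega\ge0$ satisfy*

$$\omega(\zeta)(1+|\zeta|^{-1})^{2D/m}|\hat f(\zeta)|^2\le C_0/(1+\zeta^2).\tag{B.3}$$

*For a finite sum $G(w,t)=\sum_{\nu\in\Lambda,\,l\in\mathbb Z}a_{\nu l}f(t-\nu\cdot w-l)$, with Fourier transform $\hat G$ in $t$,*

$$\Big\|\int\omega(\zeta)|\hat G(\cdot,\zeta)|^2\,d\zeta\Big\|_{L_{m/2}([0,1]^D)}\le CC_0B^2\|\boldsymbol a\|^2.$$

*Proof.* Put $a_\nu(\zeta)=\sum_la_{\nu l}e^{-2\pi\mathrm i\zeta l}$ and $P_\zeta(w)=\sum_\nu a_\nu(\zeta)e^{2\pi\mathrm i\nu\cdot w}$. Then $\hat G(w,\zeta)=\hat f(\zeta)P_\zeta(-\zeta w)$.

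A cube of side $|\zeta|$ is covered by at most $(1+|\zeta|)^D$ unit cubes. Since $P_\zeta$ is periodic, a change of variables gives

$$\|P_\zeta(-\zeta\,\cdot)\|_m^2\le(1+|\zeta|^{-1})^{2D/m}B^2\sum_\nu|a_\nu(\zeta)|^2.$$

By Minkowski's integral inequality in $L_{m/2}$ and (B.3), the required norm is at most

$$C_0B^2\sum_\nu\int\frac{|a_\nu(\zeta)|^2}{1+\zeta^2}\,d\zeta.$$

The integral of $|a_\nu|^2$ over any unit interval is $\sum_la_{\nu l}^2$. Summing over unit intervals proves the claim. $\square$

Fix an even smooth function $\chi$, supported in $[-1/2,1/2]$, with $\chi^{(2d)}(0)=-1$. Put $\varphi=\chi^{(2d+1)}$. Then $\varphi$ is odd, and

$$\int_0^\infty\varphi=1,\qquad|\hat\varphi(\zeta)|\le C\min\{|\zeta|^{2d+1},|\zeta|^{-2}\}.\tag{B.4}$$

In all examples, $\boldsymbol u$ is uniform on $[0,1]^d$ and $W=7/\min\{\tau,1-\tau\}$. The symbol $\varepsilon$ denotes an independent uniform variable on $[-\tau W,(1-\tau)W]$. Its distribution function equals $\tau+t/W$ on $[-7,7]$.

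#### B.2 Reduction to large scores

For every $K$, we shall construct $K$ candidates with $\xi_k=0$, and centered variables satisfying (B.1), such that

$$E\{g_kI(e_k\le0)\}\ge\theta_K:=c\{\Phi(K)/K\}^{1/2},\qquad k=1,\dots,K.\tag{B.5}$$

This suffices for Theorems 1(ii) and 2(ii). To see why, apply the construction and (B.2) with

$$K'=\min\{K-1,\lfloor c_1v^{-2/(1-\gamma)}\rfloor\},\qquad s=\lfloor\theta_{K'}^2/(9Av)^2\rfloor.\tag{B.6}$$

Since $\Phi(t)\ge t^\gamma$, a small enough constant $c_1$ ensures $s\ge1$. A small enough $v_0$ ensures $K'\ge1$. Then

$$p=K's\ge cv^{-2}\Phi(K'),$$

which has the required order. By Lemma 3, each $j$ in block $k$ has

$$\psi_{jk}\ge9Av.\tag{B.7}$$

Lemma 1 and $E|z_j|\ge1/2$ now give $U_{jk}\ge v$. Finally, add the zero candidate, and repeat candidates if necessary to reach a total of $K$.

For Remark 1, take $y=\varepsilon$, let $q_k$ be the $k$-th Rademacher function of $u_1$, and put $g_k=q_k/(2\sqrt m)$. Khintchine's inequality gives (B.1), and the left side of (B.5) equals $1/(2W\sqrt m)$. We can therefore take $s$ of order $v^{-2}$ for every $K$.

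#### B.3 Proof of Theorem 1(ii)

Take $y=\varepsilon$ and $q_k=I_{H_k}-\Pr(\boldsymbol u\in H_k)$ for half-spaces $H_k$. Then $\xi_k=0$, and (C.2)–(C.3) hold for $A\ge A_0$. For any centered function $g_k$ of $\boldsymbol u$,

$$E\{g_kI(e_k\le0)\}=W^{-1}E(g_kI_{H_k}).$$

It remains to choose $H_k$ and $g_k$ so that (B.1) and (B.5) hold.

If $m>2d$, take $H_k=\{u_1>1/2\}$ and $g_k=\mathrm{sign}(u_1-1/2)/(2\sqrt K)$ for all $k$. Then $E(g_kI_{H_k})=1/(4\sqrt K)$.

Now let $m\le2d$, and write $\boldsymbol u=(w,u_d)$. Let $M\ge1$ be an integer, $R=(d+2)M$, and $\Lambda\subset\{1,\dots,M\}^{d-1}$. Let $f$ be odd, smooth and supported in $[-M/2,M/2]$. For $\nu\in\Lambda$ and integers $M<l\le2M$, define

$$H_{\nu l}=\{Ru_d>\nu\cdot w+l\},\qquad G_{\nu l}(\boldsymbol u)=f(Ru_d-\nu\cdot w-l).$$

For each $w$, the support of $G_{\nu l}$ in $u_d$ lies inside $[0,1]$. Therefore

$$EG_{\nu l}=0,\qquad E(G_{\nu l}I_{H_{\nu l}})=R^{-1}\int_0^\infty f.$$

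The one-dimensional Sobolev inequality states that

$$\|h\|_{L_m(\mathbb R)}^2\le C_m\int|\zeta|^{1-2/m}|\hat h(\zeta)|^2\,d\zeta,\qquad2\le m<\infty.$$

Suppose (B.3) holds with $D=d-1$, $\omega(\zeta)=|\zeta|^{1-2/m}$ and $C_0\le C$. Apply the Sobolev inequality in $t=Ru_d$ for each $w$, and then apply Lemma 4. This gives

$$\Big\|\sum_{\nu,l}a_{\nu l}G_{\nu l}\Big\|_m\le CBR^{-1/m}\|\boldsymbol a\|.$$

Thus the $M|\Lambda|$ functions $g_{\nu l}=cR^{1/m}B^{-1}G_{\nu l}$ satisfy (B.1), and

$$E(g_{\nu l}I_{H_{\nu l}})\ge cB^{-1}M^{1/m-1}\int_0^\infty f.\tag{B.8}$$

*Case $m<2d$.* Take $f=\varphi$, so that (B.3) follows from (B.4). Lemma 2, applied to the exponentials, supplies $\Lambda$ with $|\Lambda|\ge M^{2(d-1)/m}$ and $B\le C$. Choose $M=\lceil K^{m/(2d+m-2)}\rceil$. There are at least $K$ pairs $(\nu,l)$, and we keep $K$ of them. The right side of (B.8) is at least

$$cK^{-(m-1)/(2d+m-2)}=cK^{(\gamma-1)/2}.$$

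*Case $m=2d$.* Take $M=\lceil K^{1/d}\rceil$ and $\Lambda=\{1,\dots,M\}^{d-1}$. A trigonometric polynomial with these frequencies has $L_2$ norm $\|\boldsymbol c\|$ and supremum at most $M^{(d-1)/2}\|\boldsymbol c\|$. Hence we may take

$$B=M^{(d-1)(1/2-1/m)}=M^{(d-1)^2/(2d)}.$$

With $J=\lfloor\log_2M\rfloor$, put

$$f(t)=\sum_{j=0}^J2^{-j}\varphi(2^{-j}t).$$

Then $\int_0^\infty f=J+1$. By (B.4), uniformly in $J$,

$$|\hat f(\zeta)|\le\sum_{j\ge0}|\hat\varphi(2^j\zeta)|\le C\min\{1,|\zeta|^{-2}\}.$$

At $m=2d$, the factor multiplying $|\hat f|^2$ in (B.3) is

$$|\zeta|^{1-1/d}(1+|\zeta|^{-1})^{1-1/d}=(1+|\zeta|)^{1-1/d}.$$

So (B.3) holds with a constant independent of $J$. The right side of (B.8) equals $c(J+1)M^{-d/2}$, which is at least $c\log(eK)/\sqrt K$. Keeping $K$ of the $M^d$ pairs proves (B.5). $\square$

#### B.4 Proof of Theorem 2(ii)

Here $d\ge2$. Take $M=\lceil K^{m/(2d+m)}\rceil$ and $R=(d+1)M$. By Lemma 2, choose $\Lambda\subset\{1,\dots,M\}^d$ with $|\Lambda|\ge M^{2d/m}$ and $B\le C$. Keep $K$ pairs $(\nu,l)\in\Lambda\times\{1,\dots,M\}$, and define

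$$q_{\nu l}(\boldsymbol u)=\frac{\nu\cdot\boldsymbol u+l}{R}-\frac{8E(\nu\cdot\boldsymbol u+l)}{R}(u_1-1/2)_+.$$

These functions have mean zero, are bounded by $4$, and are $9$-Lipschitz.

Let $\sigma_1,\dots,\sigma_R$ be independent random signs, independent of $\boldsymbol u$, and put

$$V(t)=\sum_{j=1}^R\sigma_j\varphi(t-j).$$

The summands have disjoint interiors of support, so $|V'|\le\sup|\varphi'|$. Given $(\boldsymbol u,\boldsymbol\sigma)$, let $y$ have distribution function

$$\tau+\frac tW+\frac{c_2}{R}V(Rt),\qquad-\tau W\le t\le(1-\tau)W,$$

where $c_2=(2W\sup|\varphi'|)^{-1}$. The perturbation vanishes outside $(0,2)$, and the density lies between $1/(2W)$ and $3/(2W)$. The conditional $\tau$-th quantile is zero.

The vector $\boldsymbol x$ will be a function of $(\boldsymbol u,\boldsymbol\sigma,\boldsymbol\eta)$. Hence $Q_\tau(y|\boldsymbol x)=0$ and (C.3) holds. Also, $EV(t)=0$ and $Eq_{\nu l}=0$ imply that every $\xi_k$ is zero.

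Put $G_{\nu l}=I(u_1\le1/2)V(\nu\cdot\boldsymbol u+l)$. Let $G$ be the sum in Lemma 4 with $D=d$ and $f=\varphi$. Since $\varphi$ is odd,

$$\sum_{\nu,l}a_{\nu l}G_{\nu l}=-I(u_1\le1/2)\sum_{j=1}^R\sigma_jG(\boldsymbol u,j).$$

For smooth $h$, we have $h(j)^2\le2\int_j^{j+1}(h^2+h'^2)$. Khintchine's inequality given $\boldsymbol u$, followed by Plancherel's identity, therefore yields

$$\Big\|\sum_{\nu,l}a_{\nu l}G_{\nu l}\Big\|_m^2\le m\Big\|\sum_jG(\cdot,j)^2\Big\|_{m/2}\le C\Big\|\int(1+\zeta^2)|\hat G(\cdot,\zeta)|^2\,d\zeta\Big\|_{m/2}\le C\|\boldsymbol a\|^2.$$

The last step is Lemma 4 with $\omega(\zeta)=1+\zeta^2$, for which (B.3) follows from (B.4). Thus $g_{\nu l}=cG_{\nu l}$ satisfies (B.1).

Finally, $E(G_{\nu l}|\boldsymbol u)=0$, and $Rq_{\nu l}=\nu\cdot\boldsymbol u+l$ when $u_1\le1/2$. Hence

$$E\{G_{\nu l}I(y\le q_{\nu l}(\boldsymbol u))\}=\frac{c_2}{R}E\{I(u_1\le1/2)V(\nu\cdot\boldsymbol u+l)^2\}=\frac{c_2}{2R}\int\varphi^2.$$

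The second equality holds because $V^2$ is the periodic extension of $\varphi^2$ on $[1,R]$, and $\nu\cdot\boldsymbol u$ is uniform modulo one given $u_1$. Since $R^{-1}\ge cK^{-m/(2d+m)}=cK^{(\gamma-1)/2}$, this proves (B.5). $\square$

#### B.5 Proof of Corollary 1

Fix $j$ in block $k$. By (B.7) and Lemma 1, $L_{jk}'(-8v)\ge v$. Since $\xi_k=0$, the quantity

$$n^{-1}\sum_{i=1}^n\frac{r_i}{\pi(\boldsymbol x_i,y_i)}z_{ij}\big[I\{y_i-q_k(\boldsymbol u_i)\le-8vz_{ij}\}-\tau\big]$$

has mean $L_{jk}'(-8v)$ and variance at most $A/n$. It is a subgradient at $-8v$ of the sample objective divided by $n$. By Chebyshev's inequality, it is positive with probability at least $1-A/(nv^2)$. In that case convexity gives $\hat\beta_{jk}\le-8v$.

Let $\bar z_j$ be the sample mean of the $z_{ij}$. For any value of $\hat\xi_k$, the triangle inequality gives

$$\hat U_{jk}\ge\frac{|\hat\beta_{jk}|}{2n}\sum_i|z_{ij}-\bar z_j|\ge\frac{|\hat\beta_{jk}|}{2}\Big(n^{-1}\sum_i|z_{ij}|-|\bar z_j|\Big).$$

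Since $E|z_j|\ge1/2$, the expression in parentheses is at least $1/4$ with probability at least $1-128/n$. Thus $\Pr(\hat U_{jk}\ge v)\ge1-C/(nv^2)$. Sum over $j$. $\square$

#### B.6 Proof of Theorem 3

Take $K'$ as in (B.6). Let $M\ge2$ be the smallest power of two with $M(M^{d-1}-1)^{2/m}\ge K'$. Then $M\le C(K')^{m/(2d+m-2)}$.

Divide $[0,1]^d$ into $M$ slabs, each consisting of $M^{d-1}$ cubes of side $1/M$. On each slab, apply Lemma 2 to the $M^{d-1}-1$ nonconstant Walsh functions on its cubes. Extend the selected functions by zero, and keep $K'$ of them as $q_1,\dots,q_{K'}$.

These functions are centered and orthogonal, with $|q_k|\le1$ and $Eq_k^2=1/M$. Their total variation is at most $2d$, because each cube has perimeter $2dM^{1-d}$. If $\boldsymbol a_{(l)}$ collects the coefficients belonging to slab $l$, then

$$\Big\|\sum_ka_kq_k\Big\|_m^m\le\frac CM\sum_l\|\boldsymbol a_{(l)}\|^m\le\frac CM\|\boldsymbol a\|^m.$$

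So $g_k=c_3M^{1/m}q_k$ satisfies (B.1) for some constant $c_3\le1$. Put

$$\theta=E(g_kq_k)=c_3M^{1/m-1}\ge c(K')^{(\gamma-1)/2},\qquad s=\lfloor\theta^2/(4v^2)\rfloor,\qquad\kappa=\theta/\sqrt s.$$

For small enough $c_1$ in (B.6), we have $s\ge1$, $\kappa\ge2v$ and $p=K's\ge c\,\mathcal N(v,K)$.

Define $\boldsymbol z$ by (B.2), and write $\mathcal B_k$ for block $k$. Lemma 3 gives (i), and orthogonality gives

$$E(z_jq_k)=\kappa I(j\in\mathcal B_k).\tag{B.9}$$

The matrix $\boldsymbol\Gamma$ is block diagonal, and the constant vector is an eigenvector of each block. By the choice of $\boldsymbol O$,

$$\sum_{j\in\mathcal B_k}z_j=\sqrt s\,\{g_k+(1-Eg_k^2)^{1/2}\eta_{(k,1)}\},\qquad|z_j|\le\sup|g_k|+\sqrt s\quad(j\in\mathcal B_k).$$

Since $\theta\le1$ and $\theta\sup|g_k|=c_3^2M^{2/m-1}\le1$, it follows that

$$\kappa\Big|\sum_{j\in\mathcal B_k}z_j\Big|\le2,\qquad\kappa|z_j|\le2.\tag{B.10}$$

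Let $P_k$ be the model

$$y=q_k(\boldsymbol u)-\kappa\sum_{j\in\mathcal B_k}z_j+\varepsilon.$$

It has the form (1.1) with active set $\mathcal B_k$, which proves (iii).

Under $P_k$, write $y-q_{k'}(\boldsymbol u)=\delta+\varepsilon$. Then $E\delta=0$, and $|\delta|\le4$ by (B.10). Hence $\xi_{k'}=0$ and (C.3) holds. Whenever $|b|\sup|z_j|\le3$, the uniform law of $\varepsilon$ gives

$$L_{jk'}'(b)=E\left[z_j\left\{\tau+\frac{bz_j-\delta}{W}\right\}\right]=\frac{b-E(z_j\delta)}{W}.$$

By (B.9) and $\mathrm{Cov}(\boldsymbol z)=\boldsymbol I$,

$$E(z_j\delta)=\kappa I(j\in\mathcal B_k)-\kappa I(j\in\mathcal B_{k'})-\kappa I(j\in\mathcal B_k)=-\kappa I(j\in\mathcal B_{k'}).$$

By (B.10), this value lies in the interior of the stated range of $b$. It is therefore the unique minimizer of the convex function $L_{jk'}$. Thus

$$\beta_{jk'}=-\kappa I(j\in\mathcal B_{k'})$$

under every $P_k$, which proves (iv). Taking $k'=k$ gives $U_{jk}\ge\kappa/2\ge v$ for $j\in\mathcal B_k$, which proves (ii).

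A rule of the stated kind has the same output distribution under all the models. It must retain each block with probability at least $1/2$, so its expected size is at least $p/2$. $\square$
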